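# On the Role of Width in Implicit Deep Learning: Sharp Global Convergence Rates with Implicit Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit layer returns the fixed point of a weight-tied map. In deep equilibrium linear models, the weight matrix of this map is normalized by a softmax. Kawaguchi (2021) proved that gradient flow on these models converges to a global minimum at a linear rate, with a guaranteed exponent inversely proportional to the width $m$. In this paper, we determine when this factor $m$ is necessary. Under the same assumptions, we prove rates that do not deteriorate with the width, and we find the exact best exponent valid for all initializations. From the zero initialization, the worst-case rate has a threshold. If the normalized initial optimality gap is at most $cm$, the exponent guaranteed for a shallow linear model is attained up to a factor $1-O(m^{-1/2})$. A gap of $Cm$ already allows training to collapse the softmax and slow down by the full factor $m$. We also prove convergence for gradient descent, stochastic gradient descent and the hinge loss.

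## 1 Introduction

A weight-tied network applies one transformation repeatedly,
$$z^{(l)}=h(z^{(l-1)};x,\theta),\qquad l=1,2,\dots$$
A *deep equilibrium model* (Bai et al., 2019) predicts from the limit of this sequence and is trained by differentiating the fixed-point equation. The training objective is non-convex even when $h$ is affine in $z$.

Kawaguchi (2021) introduced *deep equilibrium linear models* to study this non-convexity, and proved that their gradient flow converges globally at every width $m$. If the loss of the shallow linear model satisfies the Polyak–Łojasiewicz (PL) inequality with parameter $\kappa$, his theorem bounds the relative optimality gap at time $T$ by $\exp(-2\kappa T/(m(1+\gamma)^2))$, where $\gamma\in(0,1)$ is a constant of the model. The shallow model itself satisfies the bound $\exp(-2\kappa T)$. The guaranteed training time of the implicit layer is therefore longer by a factor of order $m$. He observed numerically that the bound is pessimistic. He left three problems to future work: better rates for specific initializations, stochastic gradient descent (SGD), and the hinge loss.

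In this paper, we address these three problems. Let $r^2$ be the initial optimality gap multiplied by $2/\kappa$. For bounded initializations, we replace the factor $m$ by $O(1+r^2)$ at every width. For the zero initialization and the usual Gaussian one, we replace it by $1+o(1)$ when $r^2\le cm$. These bounds are of optimal order, because we construct a problem with $r^2\le Cm$ on which gradient flow from zero is slower by a factor of order $m$. The construction is a cascade: columns of the softmax concentrate on one neuron, and each concentrated column lowers the loss that must be spent to concentrate the next.

Section 2 defines the model and locates the source of the factor $m$. Section 3 presents the convergence theorem, the lower bounds and the discrete-time results. Section 4 reviews related work, and Section 5 discusses limitations. Appendix A contains the complete proofs.

## 2 Preliminaries

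Fix training data $((x_i,y_i))_{i=1}^n$, a feature map $\phi$ with values in $\mathbb R^m$ where $m\ge2$, and a loss $\ell:\mathbb R^{m_y}\times\mathcal Y\to\mathbb R_{\ge0}$. Let $\Phi\in\mathbb R^{m\times n}$ have columns $\phi(x_i)$. The shallow linear model has the objective
$$L_0(W)=\sum_{i=1}^n\ell(W\phi(x_i),y_i),\qquad W\in\mathbb R^{m_y\times m}.$$
We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. For a matrix $M$, $\|M\|_p$ is the induced $p$-norm and $\|M\|_{\rm c}$ is the largest Euclidean norm of a column. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$.

### 2.1 Deep Equilibrium Linear Models

The parameters are $\theta=(A,B)\in\mathbb R^{m\times m}\times\mathbb R^{m_y\times m}$. The layer is $h(z;x,\theta)=\gamma\sigma(A)z+\phi(x)$, where $\gamma\in(0,1)$ and $\sigma(A)_{ik}=e^{A_{ik}}/\sum_je^{A_{jk}}$. The output is $B$ times the fixed point. Set
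$$P=\sigma(A),\qquad U=I_m-\gamma P,\qquad Z=BU^{-1}.$$
Since $P$ is column-stochastic, $U^{-1}=\sum_{j\ge0}\gamma^jP^j$ has positive entries and $\|U^{-1}\|_1=1/(1-\gamma)$. The output equals $Z\phi(x)$, so the objective is $L(\theta)=L_0(Z)$. Gradient flow is the equation $\dot\theta_t=-\nabla L(\theta_t)$.

### 2.2 Preliminary Observation on the Width

The convergence rate is governed by $\|U\|_2^2$. This quantity equals one at $A=0$, but it can be of order $m$. Define
$$P^\star=[\,e_2,e_1,\dots,e_1\,],\qquad \Lambda=\|I_m-\gamma P^\star\|_2^2 .$$

**Proposition 1.** *We have $\sup_A\|U\|_2^2=\Lambda$ and $1+\gamma^2(m-1)\le\Lambda\le(1+\gamma\sqrt{m-1})^2<m(1+\gamma)^2$.*

*Proof.* See Appendix A.5. ∎

In the worst case, almost all columns of $P$ put their mass on the same neuron. The question is whether training can lead to such a state.

## 3 Main Results

We prove upper bounds in Section 3.1 and lower bounds in Section 3.2. Section 3.3 treats discrete time.

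### 3.1 Convergence Analysis

#### 3.1.1 The PL Inequality and Additional Notation

We use Kawaguchi's version of the PL inequality (Polyak, 1963; Karimi et al., 2016).

**Definition 1.** $L_0$ satisfies the *PL inequality with radius $R\in(0,\infty]$ and parameter $\kappa>0$* if $\frac12\|\nabla L_0(W)\|^2\ge\kappa(L_0(W)-L_{0,R}^*)$ whenever $\|W\|_1<R$. Here $L^*_{0,R}=\inf_{\|W\|_1<R}L_0(W)$.

Theorem 1 of Kawaguchi (2021) has the following hypothesis.

**(H)** Each map $q\mapsto\ell(q,y_i)$ is differentiable, $L_0$ satisfies the PL inequality with radius $R$ and parameter $\kappa$, and $\|B_t\|_1<(1-\gamma)R$ for all $t\in[0,T]$.

We define
$$E_t=L(\theta_t)-L^*_{0,R},\qquad r=\sqrt{2E_0/\kappa},\qquad \mu_0=\|U_0\|_2,\qquad \pi_t=\max_{i,k}\sigma(A_t)_{ik}.$$
The conclusion of that theorem is $L(\theta_T)\le L_R^*+E_0e^{-2\kappa\lambda_TT}$, where $L_R^*\ge L^*_{0,R}$ is the infimum of $L$ over $\|B\|_1<(1-\gamma)R$. The number $\lambda_T$ depends on the trajectory, and it is bounded there by
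$$\lambda_T\ge\inf_{t\le T}\|U_t\|_2^{-2}\ge\frac1{m(1+\gamma)^2}.\tag{1}$$

#### 3.1.2 Main Convergence Theorem

Each rate below can be evaluated before training starts.

**Theorem 1.** *Assume (H), and let $\lambda$ be any of the following:*

- *(a) $\lambda=1/\Lambda$;*
- *(b) $\lambda=\mu_0^{-2}e^{-\gamma r/2}$;*
- *(c) $\lambda=\mu_0^{-2}e^{-2\gamma\pi_0r}$, provided that*
$$20\gamma\,\pi_0\,\mu_0r\,(\|B_0\|_{\rm c}+\mu_0r)\le1-\gamma.\tag{2}$$

*Then $\|U_t\|_2^{-2}\ge\lambda$ on $[0,T]$, and*
$$L(\theta_T)\le L^*_{0,R}+E_0e^{-2\kappa\lambda T},\qquad\int_0^T\|\dot\theta_t\|\,dt\le\frac r{\sqrt\lambda}.\tag{3}$$
*Furthermore, if $\|B_0\|_1+r\sqrt{m_y/\lambda}<(1-\gamma)R$, the condition on $B_t$ in (H) holds automatically for every $T$.*

*Proof.* Moving the parameters costs loss, at a price inversely proportional to $\|U_t\|_2$. Conversely, $\|U_t\|_2$ can grow only through such movement, and it grows slowly while the entries of $P$ are small. Appendix A.1 combines the two estimates. ∎

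Part (a) strictly improves the uniform bound in (1) for all $m\ge2$ and $\gamma$. Part (b) holds for every initialization and does not involve $m$ explicitly. Part (c) is much stronger when the initial softmax is spread out.

#### 3.1.3 Examples: Standard Initializations and Standard Losses

We call an initialization *$\alpha$-bounded* if $\max_{i,k}|(A_0)_{ik}|\le\alpha$ and $\|B_0\|_{\rm c}\le\alpha$.

**Corollary 1.** *Under (H), the bounds (3) hold with the following values of $\lambda$.*

- *(i) For an $\alpha$-bounded initialization, $\lambda=c/(1+r^2)$ at every width, and $\lambda=c$ if $1+r^2\le cm$. Here $c>0$ depends only on $\alpha$ and $\gamma$.*
- *(ii) For $\theta_0=0$ and $r^2\le\frac{1-\gamma}{20\gamma}m$, $\lambda=1-(20m)^{-1/2}$.*
- *(iii) Let $m_y\le m$, and let $\theta_0$ have independent $\mathcal N(0,1/m)$ entries. With probability tending to one as $m\to\infty$, $\lambda=1-o(1)$ whenever $r^2\le\frac{1-\gamma}{21\gamma}m$.*

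*Proof.* We use part (c) of Theorem 1 for large widths and part (a) for small widths. See Appendix A.4. ∎

The initialization in (iii) is used in Kawaguchi's experiments. For the square loss with $\Phi$ of full rank, his Corollary 1 shows that (H) holds with $R=\infty$ and $\kappa=2\sigma_{\min}(\Phi)^2$. Thus $r=O(1)$ when $E_0=O(n)$ and $\sigma_{\min}(\Phi)^2=\Omega(n)$. In that case the guaranteed training time improves by a factor of order $m$.

Under strong convexity, condition (2) can be dropped. This covers the square loss, and the logistic loss with an added term $\tau q^2$, $\tau>0$, when $\operatorname{rank}\Phi=m$.

**Corollary 2.** *Let $L_0$ be differentiable and $\kappa$-strongly convex, and let $\zeta=\|B_0\|_{\rm c}/(1-\gamma)+2r$. Then (3) holds with $R=\infty$ and*
$$\lambda=(1+\sqrt{2m\pi_0})^{-2}e^{-32\pi_0\zeta r}.$$

*Proof.* We bound the number of columns of $P$ that can concentrate. See Appendix A.4. ∎

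For the hinge loss $\ell(q,y)=\max\{0,1-yq\}$, a *subgradient flow* is a locally absolutely continuous curve that satisfies the flow equation almost everywhere, with some subgradient $G_t\in\partial L_0(Z_t)$ in place of $\nabla L_0(Z_t)$.

**Corollary 3.** *Consider the hinge loss with $R=\infty$ and $E_0>0$. Let $g$ be the infimum of the norms of the subgradients of $L_0$ at non-minimizers. Then $g>0$, and every subgradient flow reaches a global minimum by time $E_0/(\lambda g^2)$. Here $\lambda$ is any of the values in Theorem 1, computed with $r=2E_0/g$.*

*Proof.* The proof of Theorem 1 needs the PL inequality only along the trajectory. See Appendix A.4. ∎

### 3.2 Understanding the Worst Case Through Softmax Collapse

**Theorem 2.** *Let $m_y=1$. There are constants $c,C>0$, depending only on $\gamma$, for which the following problems exist. Each satisfies (H) for all $T$ and has $E_0>0$ and $L_R^*=L^*_{0,R}$.*

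- *(a) For every $m\ge2$ and $\lambda>1/\Lambda$, there are a least-squares problem and an initialization such that $E_t\ge E_0e^{-2\kappa\lambda t}$ for all $t\ge0$.*
- *(b) For every $m\ge C$, there are a dataset and a smooth loss such that, from $\theta_0=0$,*
$$r^2\le Cm\qquad\text{and}\qquad E_t\ge cE_0e^{-C\kappa t/m}\quad\text{for all }t\ge0.$$
- *(c) For every $m\ge C$ and every integer $1\le K<m$, there is a two-sample problem with the convex loss $\frac12\max\{0,y-q\}^2$ such that, from $\theta_0=0$,*
$$r^2\le CK^5m\qquad\text{and}\qquad\liminf_{t\to\infty}E_te^{C\kappa t/K}>0.$$

*Proof.* For (b) and (c), we first design a path on which the softmax collapses. We then find a loss whose gradient flow follows it. See Appendix A.2. ∎

These are lower bounds on the actual loss. By (a), $1/\Lambda$ is exactly the best constant valid for all initializations. By (b) and Corollary 1(ii), the worst-case exponent from zero falls from $2\kappa(1-o(1))$ or better to $\Theta(\kappa/m)$ when the allowed value of $r^2/m$ grows from one constant to another. Choosing $m$ proportional to the allowed $r^2$ shows that the width-free rate $c/(1+r^2)$ is optimal up to a constant. By (c), the range $r^2=O(m)$ for a constant rate cannot be enlarged even for convex losses.

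### 3.3 Gradient Descent and Stochastic Gradient Descent

Let $\theta_{t+1}=\theta_t-\eta\hat\nabla_t$, where $\hat\nabla_t$ is obtained by backpropagating an estimate $\hat G_t$ of $\nabla L_0(Z_t)$. Fix an accuracy $\epsilon\in(0,E_0)$. We assume that, conditionally on the past,
$$\mathbb E\,\hat G_t=\nabla L_0(Z_t),\qquad\mathbb E\|\hat G_t-\nabla L_0(Z_t)\|^2\le\rho E_t\quad\text{whenever }E_t>\epsilon.\tag{4}$$
Gradient descent has $\rho=0$. The usual mini-batch variance bound $\rho_0E_t+\varsigma^2$ gives $\rho=\rho_0+\varsigma^2/\epsilon$, so interpolation is not required.

**Theorem 3.** *Let $L_0$ have a $\beta$-Lipschitz gradient and satisfy the PL inequality with $R=\infty$ and parameter $\kappa$. Assume (4) and fix $\delta\in(0,1)$. Define*
$$\lambda=(1+\gamma\sqrt{m\bar\pi})^{-2},\quad d=1+\frac{2r}{\delta\sqrt\lambda},\quad\zeta=\frac{\|B_0\|_{\rm c}+d}{1-\gamma},\quad\Gamma=\frac{\sqrt{m\bar\pi(1+\bar\pi\zeta^2)}}{1-\gamma}.$$
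*The choice $\bar\pi=1$ is always allowed, and $\bar\pi=2\pi_0$ is allowed if it gives $16\bar\pi\zeta^2\le1$. Suppose that*
$$0<\eta\le\min\Big\{\frac1{18\beta\Gamma^3},\ \frac{\kappa\lambda}{9\beta\rho\Gamma^5},\ \frac{\delta\lambda}{32\rho\Gamma^2r^2}\Big\},\qquad T\ge\frac1{\eta\kappa\lambda}\log\frac{E_0}{\delta\epsilon},$$
*where $T$ is an integer and $1/0=\infty$. Then $\min_{t\le T}E_t\le\epsilon$ with probability at least $1-3\delta$. For gradient descent, $E_t\le(1-\eta\kappa\lambda)^tE_0$ for all $t$.*

*Proof.* A stopped supermartingale keeps the iterates in a region where $L$ is smooth. See Appendix A.3. ∎

The choice $\bar\pi=1$ covers every width and every initialization. For a bounded initialization with $1+r^2\le c\delta^2m$, the second choice gives $\Gamma=O(1)$ and $1/\lambda=O(1)$. Gradient descent then needs $O((\beta/\kappa)\log(E_0/\epsilon))$ steps, which is the classical bound for the shallow model.

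## 4 Related Work

The closest result is Theorem 1 of Kawaguchi (2021). To our knowledge, (1) was the best available guarantee for this model. The gradient formula (5) below and the role of $\|U\|_2$ come from that paper. Dandapanthula and Ramdas (2025) proved linear convergence of gradient flow and gradient descent for a different linear equilibrium model, with the square loss and without the softmax. Their proof rests on a conservation law of that parameterization. Wu et al. (2024) studied diagonal linear equilibrium models. For nonlinear activations, global convergence has been proved under over-parameterization (Gao et al., 2022; Ling et al., 2023; Truong, 2025). These results do not cover the softmax layer considered here.

Bounding the length of a trajectory through a gradient inequality is an idea of Łojasiewicz. It was developed under the PL inequality by Oymak and Soltanolkotabi (2019), Gupta et al. (2021) and Chatterjee (2022). Stopping arguments that confine SGD appear in Oymak and Soltanolkotabi (2019), An and Lu (2023) and Liu et al. (2023). Our upper bounds use these techniques, and Theorem 1(c) is in the spirit of lazy training (Chizat et al., 2019).

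Varre et al. (2026) showed that gradient flow polarizes the output of a softmax in a value-softmax model. Lemma 1 below is a quantitative statement of the same kind for coupled columns. We are not aware of an earlier version of the cascade in Theorem 2(b) or of the resulting threshold.

## 5 Conclusion

For deep equilibrium linear models, we have proved width-free convergence rates and found the optimal uniform exponent. We have also shown that, from zero, the worst-case slowdown appears at $r^2$ of order $m$. Convergence extends to gradient descent, SGD and the hinge loss.

The threshold is located only up to constants depending on $\gamma$. The loss in Theorem 2(b) is specially constructed and is not claimed to be convex. Indeed, Corollary 2 excludes such an abrupt drop for strongly convex $L_0$. The exact dependence on $r^2/m$ for the square loss remains open.

## A Proofs

We prove Theorems 1–3 in Appendices A.1–A.3, the corollaries in Appendix A.4, and Proposition 1 in Appendix A.5.

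**Additional notation.** Let $H=\nabla L_0(Z)U^{-\top}$. The columns of $A,B,P,Z,H$ are $a_k,b_k,p_k,z_k,h_k$, and the entries of $P$ are $p_{ik}$. The Jacobian of $a_k\mapsto p_k$ is $J_k=\operatorname{diag}(p_k)-p_kp_k^\top$.

Differentiating $ZU=B$ gives $dZ=(dB+\gamma Z\,dP)U^{-1}$. Hence
$$\nabla_BL=H,\qquad\nabla_{a_k}L=\gamma J_kZ^\top h_k,\qquad(\nabla_AL)_{ik}=\gamma p_{ik}\langle z_i-Zp_k,h_k\rangle.\tag{5}$$
We use four elementary facts.

- **(F1)** $\|H\|\ge\|\nabla L_0(Z)\|/\|U\|_2$, because $\nabla L_0(Z)=HU^\top$.
- **(F2)** $\|Z\|_{\rm c}\le\|B\|_{\rm c}/(1-\gamma)$, because $z_k=b_k+\gamma Zp_k$. By (5), also $|(\nabla_AL)_{ik}|\le2\gamma p_{ik}\|Z\|_{\rm c}\|h_k\|$.
- **(F3)** $\|J_k\|_2\le\min\{\max_ip_{ik},\frac12\}$, because $0\preceq J_k\preceq\operatorname{diag}(p_k)$ and the absolute row sums of $J_k$ are $2p_{ik}(1-p_{ik})$.
- **(F4)** If each entry of $a_k$ changes by at most $w$, each entry of $p_k$ changes by a factor of at most $e^{2w}$.

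### A.1 Proof of Theorem 1

We first reduce (3) to a bound on $\|U_t\|_2$, and then prove that bound.

#### A.1.1 The cost of movement

By (H), $\|Z_t\|_1\le\|B_t\|_1/(1-\gamma)<R$. So $E_t\ge0$ and the PL inequality applies at $Z_t$. We have $\dot E_t=-\|\dot\theta_t\|^2$, which is integrable because $E_t$ is monotone. An everywhere differentiable function with integrable derivative is absolutely continuous (Rudin, 1987, Theorem 7.21), so $E_t$ and $\theta_t$ are absolutely continuous. If $E_t$ reaches zero, the flow stays constant afterwards. We may therefore restrict attention to times with $E_t>0$.

Let $r_t=\sqrt{2E_t/\kappa}$. The PL inequality and (F1) give $\|\dot B_t\|\ge\kappa r_t/\|U_t\|_2$. Since $\|\dot\theta_t\|^2=\|\dot A_t\|^2+\|\dot B_t\|^2$, we obtain
$$\dot E_t\le-\frac{2\kappa E_t}{\|U_t\|_2^2},\qquad-\dot r_t=\frac{\|\dot\theta_t\|^2}{\kappa r_t}\ge\frac{\|\dot\theta_t\|^2}{\|\dot B_t\|\,\|U_t\|_2}\ge\frac{\max\{\|\dot\theta_t\|,2\|\dot A_t\|\}}{\|U_t\|_2}.\tag{6}$$
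Integrating (6) shows that $\|U_t\|_2^{-2}\ge\lambda$ implies (3). Part (a) now follows from Proposition 1.

#### A.1.2 The growth of $\|U_t\|_2$

By (F3) and (6), almost everywhere,
$$\frac d{dt}\log\|U_t\|_2\le\frac{\gamma\|\dot P_t\|}{\|U_t\|_2}\le\frac\gamma2\min\{\pi_t,\tfrac12\}\,(-\dot r_t).\tag{7}$$
Hence $\|U_t\|_2\le\mu_0e^{\gamma r/4}$, which proves (b).

If $\pi_0\ge1/4$, part (c) follows from (b). Otherwise $\mu_0\ge(U_0)_{11}\ge3/4$, so (2) gives $\gamma\pi_0r^2\le4/45$. Thus $(\gamma\pi_0r)^2\le1/45$ and $\gamma\pi_0r<1/6$.

Suppose that $\pi_t$ first reaches $2\pi_0$ at a time $t_1\le T$. On $[0,t_1]$, (7) gives
$$\|U_t\|_2\le\mu_0e^{\gamma\pi_0r}.\tag{8}$$
By (6), the path up to $t_1$ has length at most $d=e^{1/6}\mu_0r$. By (F2) and (2), each entry of $A$ has moved by at most
$$4\gamma\pi_0\,\frac{\|B_0\|_{\rm c}+d}{1-\gamma}\,d\le\frac{e^{1/3}}5<0.28 .$$
Then (F4) gives $\pi_{t_1}\le e^{0.56}\pi_0<2\pi_0$, a contradiction. So (8) holds on $[0,T]$, which proves (c).

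Finally, (3) gives $\|B_t-B_0\|_1\le\sqrt{m_y}\,\|B_t-B_0\|\le r\sqrt{m_y/\lambda}$ as long as (H) holds. Under the stated condition on $R$, continuity excludes a first time at which $\|B_t\|_1=(1-\gamma)R$. ∎

### A.2 Proof of Theorem 2

Let $m_y=1$ and $\phi(x)=x$, and write $b=B^\top$ and $z=Z^\top=b+\gamma P^\top z$. Note that $\|B\|_1=\|b\|_\infty$. The constants $c,C>0$ depend only on $\gamma$ and may change between occurrences. When (H) holds for all $T$, Theorem 1 gives $E_t\to0$, so the equality $L_R^*=L^*_{0,R}$ is automatic.

For $u\in\mathbb R^m$, let $V(u)$ be the parameter direction whose $b$-component is $u$ and whose $a_k$-component is $\gamma u_kJ_kz$. By (5), every smooth $F:\mathbb R^m\to\mathbb R$ satisfies
$$\nabla_\theta F(z)=V(U^{-1}\nabla F(z)),\qquad\|V(u)\|^2=\sum_ku_k^2(1+\gamma^2\|J_kz\|^2).\tag{9}$$

#### A.2.1 Proof of part (a)

By Proposition 1, there are $A_0$ and a unit vector $x$ with $\|U_0^{-1}x\|^2<\lambda$. Take $B_0=0$ and $L_0=\frac12(\langle z,x\rangle-y)^2$ with $y>0$. Then $R=\infty$, $\kappa=1$, $r=y$ and
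$$\dot E_t=-2E_t\|\nabla_\theta\langle z,x\rangle\|^2.$$
By (9), the last factor is less than $\lambda$ in a neighborhood of $\theta_0$. The trajectory has length at most $y\sqrt\Lambda$ by Theorem 1(a), so it stays in that neighborhood when $y$ is small. ∎

#### A.2.2 A lemma on collapse

Parts (b) and (c) use paths of the form
$$\theta'(s)=V(u(s)),\qquad\theta(0)=0.\tag{10}$$
Let $\xi=(1-\gamma)/2$, and let $q_k=p_{1k}$ be the mass that column $k$ puts on neuron 1.

**Lemma 1.** *Suppose that $u$ is continuous, $u_1\ge1$, and $0\le u_k\le\xi u_1$ for $k\ge2$. Then, for $s\ge0$, all $k$ and all $i\ge2$:*

- *(i) $s\le z_1\le b_1/(1-\gamma)$ and $0\le z_i\le(1-\xi)z_1$;*
- *(ii) $p_{ik}\le1/(\xi m)$;*
- *(iii) $q_k'\ge\gamma\xi^2s\,u_k\,q_k^2(1-q_k)^2$;*
- *(iv) $\|J_kz\|\le2(1-q_k)z_1$ and $\|J_kz\|\le2q_k(1-q_k)z_1+2\|z\|/(\xi m)$.*

*Proof.* We have $b_1\ge s$ and $0\le b_i\le\xi b_1$. The Neumann series gives $z\ge b$ entrywise and $\max_jz_j\le b_1/(1-\gamma)$. Moreover,
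$$z_i\le\xi b_1+\gamma\max_jz_j\le(1-\xi)\max_jz_j.$$
So the maximum is $z_1$, and (i) follows.

Fix a column $k$ and drop its index, so that $a_j$ and $p_j$ denote its entries. Put $\Delta_j=z_j-\langle p,z\rangle$ and $N=\sum_je^{a_j}$. Then $(Jz)_j=p_j\Delta_j$ and $a_j'=\gamma u_kp_j\Delta_j$. By (i),
$$\xi(1-q)z_1\le\Delta_1\le(1-q)z_1,\qquad\Delta_i\le(1-\xi)\Delta_1,\qquad|\Delta_i|\le z_1.\tag{11}$$
Since $(1-e^{-a_j})'=\gamma u_k\Delta_j/N$, integration gives $a_1\ge0$ and
$$1-e^{-a_i}\le(1-\xi)(1-e^{-a_1}).$$
Hence $a_i\le a_1$ and $e^{a_i}\le1/\xi$. The sum $\sum_ja_j$ stays zero, so $N\ge m$ by the AM–GM inequality. This proves (ii).

From $p_i\le q$ and (11) we get $a_i'\le(1-\xi)a_1'$. Therefore
$$q'=q\sum_{i\ge2}p_i(a_1'-a_i')\ge\xi q(1-q)a_1',$$
and (iii) follows from (11) and $z_1\ge s$.

The first bound in (iv) follows from $\|Jz\|\le\sum_jp_j|\Delta_j|$. For the second, let $\tilde p$ and $\tilde z$ be $p$ and $z$ without their first entries. Then
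$$\|Jz\|\le q\Delta_1+\|\tilde p\|_\infty\|\tilde z\|+(qz_1+\|\tilde p\|\|\tilde z\|)\,\|\tilde p\|.$$
It remains to use $\|\tilde p\|\le1-q$ and $\|\tilde p\|^2\le\|\tilde p\|_\infty\le1/(\xi m)$. ∎

We will integrate (iii) with the bound
$$\int_{1/m}^q\frac{dx}{x^2(1-x)^2}\le\int_{1/m}^q\Big(\frac2{x^2}+\frac2{(1-x)^2}\Big)dx\le2m+\frac2{1-q}.\tag{12}$$

#### A.2.3 Proof of part (b)

We begin with an overview. The columns are switched on one after another, while the total speed of the path stays bounded. Once about $K$ columns have collapsed, a unit of movement costs only $O(K^{-1/2})$ in the square root of the loss. This lets all $m$ columns collapse at a total cost of $O(\sqrt m)$. We then build a PL function whose gradient flow follows the path.

**Step 1: the path.** For real $k\ge0$, let $s_k=M(\sqrt m\,k^{1/4}+k)$, where $M\ge1$ is fixed in Step 2. Let $K=K(s)$ be the inverse function of $k\mapsto s_k$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. In (10), use
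$$u_1=1,\qquad u_2=\xi,\qquad u_k=\frac{w_k}{\sqrt{1+\gamma^2\|J_kz\|^2}}\quad\text{with}\quad w_k=\frac{\xi\,\chi(K/k)}{\sqrt K}\quad(k\ge3),$$
where $w_k=0$ for $s\le s_k$. This is a smooth differential equation. Since $u$ is bounded, $b$ and $z$ grow at most linearly and $A$ at most quadratically, so the solution exists for all $s\in\mathbb R$. Lemma 1 applies with $b_1=s$. Also, $\sum_{k\ge3}w_k^2\le1$ and $\sum_ku_k\le2+\sqrt K$.

**Step 2: every column collapses on schedule.** Call column $k$ *collapsed* if $q_k\ge1-1/m$. By Lemma 1(iii), a collapsed column stays collapsed. For a column that has not collapsed, the integral (12) is at most $4m$. We claim that, for large $M$, columns 1 and 2 collapse by time $s_2$ and column $k\ge3$ collapses by time $s_{3k}$. The constants in this step do not depend on $M$.

If the claim fails for some $k\le2$, Lemma 1(iii) gives $\gamma\xi^3s_2^2/2\le4m$. This is false for large $M$, since $s_2\ge M\sqrt m$.

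Let $k\ge3$ and $s\in[s_{2k},s_{3k}]$. A column $j>K$ has not yet moved, so $z_j=\frac\gamma m\sum_iz_i$. Hence $\|z\|^2\le Kz_1^2+\gamma^2\|z\|^2$, which gives $\|z\|\le Cs\sqrt k$. By Lemma 1(iii) and (iv),
$$\frac\xi{\sqrt{3k}}\le w_k\le u_k(1+\|J_kz\|)\le\frac{Cq_k'}{q_k^2(1-q_k)^2}\Big(\frac1{s_{2k}}+q_k(1-q_k)+\frac{\sqrt k}m\Big).$$
If column $k$ has not collapsed at $s_{3k}$, integration gives
$$\frac{\xi(s_{3k}-s_{2k})}{\sqrt{3k}}\le C\Big(\frac m{s_{2k}}+\log m+\sqrt k\Big)\le C\big(\sqrt m\,k^{-1/4}+\sqrt k\big).$$
Here we used $\log m\le4m^{1/4}\le4\sqrt m\,k^{-1/4}$. The left side is at least $cM(\sqrt m\,k^{-1/4}+\sqrt k)$, a contradiction for large $M$. We fix such an $M=M(\gamma)$.

**Step 3: the cost of the path.** Let $S=s_{6m}\le Cm$. On $[0,S]$, Lemma 1(iv) gives $\|J_kz\|\le C$ for every collapsed column. By (9),
$$1\le\|\theta'\|^2\le C\quad\text{on }[s_2,S].\tag{13}$$
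Define $v=(3/\xi)e_2-e_1$ and
$$\omega(s)=\langle v,Uu\rangle=2+\gamma\sum_kq_ku_k-\frac{3\gamma}\xi\sum_kp_{2k}u_k.$$
By Lemma 1(ii), the subtracted term is at most $C/\sqrt m$ on $[0,S]$, which is at most one for large $m$. Each column with $3\le k\le K/6$ has collapsed and has $u_k\ge c/\sqrt K$. Therefore
$$\max\{1,c\sqrt K\}\le\omega\le C\sqrt m\quad\text{on }[0,S].\tag{14}$$

Differentiating $z=b+\gamma P^\top z$ gives $(U^\top z')_k=u_k(1+\gamma^2\|J_kz\|^2)$. Since $U^{-1}$ has positive entries,
$$z'>0\ \text{ entrywise},\qquad\|\theta'\|^2=\langle Uu,z'\rangle\le\langle u,z'\rangle.\tag{15}$$
Define the strictly increasing function $Y(s)=\int_0^s\|\theta'\|^2/\omega$. On $[0,s_2]$ we have $u=e_1+\xi e_2$, so (15) gives $Y(s_2)\le2z_1(s_2)\le C\sqrt m$. By (13) and (14),
$$Y(S)-Y(s_2)\le C\int_{s_2}^S\frac{ds}{\sqrt K}\le C\int_2^{6m}\big(\sqrt m\,K^{-5/4}+K^{-1/2}\big)\,dK\le C\sqrt m.$$
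Together with two further uses of (13) and (14), this yields
$$Y(S)\le C\sqrt m,\qquad Y(s_{5m})-Y(s_{4m})\ge c\sqrt m,\qquad\frac{\|\theta'\|^2}{\omega^2}\le\frac Cm\ \text{ on }[s_{3m},S].\tag{16}$$

**Step 4: the path is a gradient curve.** Choose an open interval $I\supset[0,S]$ on which $\omega>0$ and $z_3'>0$. On $I$, put $\nu=Uu/\omega$. Then $\langle v,\nu\rangle=1$ and $Y'=\langle\nu,z'\rangle$. Take a smooth $\hat s:\mathbb R\to I$ with $\hat s(z_3(s))=s$ for $s\in[0,S]$. For $w\in\mathbb R^m$, define
$$F(w)=Y(\hat s)+\langle\nu(\hat s),w-z(\hat s)\rangle,\qquad\hat s=\hat s(\langle e_3,w\rangle).$$
Since $v_3=0$, we have $\langle v,\nabla F\rangle=1$ everywhere. At $w=z(s)$ with $s\in[0,S]$, we have $F=Y(s)$ and
$$\nabla F=\nu+(Y'-\langle\nu,z'\rangle)\,\hat s'\,e_3=\nu.$$
By (9), $\nabla_\theta F(z)=\theta'/\omega$ along the path. So the path is a reparameterization of the gradient ascent curve of $\theta\mapsto F(z)$ from zero.

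**Step 5: the learning problem.** Fix a finite $R>S/(1-\gamma)$, and put $y=Y(s_{5m})$ and $y_-=Y(s_{4m})$. Polynomials are dense in $C^2([-R,R]^m)$, and solutions of differential equations on compact time intervals depend continuously on the vector field. Since $Y(s_{3m})<y_-<y<Y(S)$, (16) provides a polynomial $\tilde F$ with the following properties:

- $\tilde F(0)=0$, and $\langle v,\nabla\tilde F\rangle\ge\frac12$ on $[-R,R]^m$.
- The ascent curve of $\tilde F(z)$ from $\theta=0$ reaches the level $y$, and $\|b\|_\infty<(1-\gamma)R$ until then.
- On this curve, $\|\nabla_\theta\tilde F(z)\|^2\le C/m$ between the levels $y_-$ and $y$.

The function $\frac12(\tilde F-y)^2$ satisfies the PL inequality with radius $R$ and $\kappa=1/(4\|v\|^2)$, which depends only on $\gamma$. Hence $r^2=y^2/\kappa\le Cm$. Its gradient flow runs along the ascent curve, stays below the level $y$, and satisfies
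$$\tfrac d{dt}(y-\tilde F)=-(y-\tilde F)\,\|\nabla_\theta\tilde F\|^2.$$
Therefore $y-\tilde F\ge(y-y_-)e^{-Ct/m}\ge cy\,e^{-Ct/m}$ for all $t\ge0$, by (16). Squaring gives the claimed bound.

It remains to write this function as an empirical loss. The $j$-th powers of linear forms span the homogeneous polynomials of degree $j$. So
$$\tfrac12(\tilde F(w)-y)^2=\sum_{i=1}^nf_i(\langle w,x_i\rangle)$$
for some vectors $x_i$ and univariate polynomials $f_i$. Use the labels $y_i=i$. Let $\ell(\cdot,i)$ be smooth, nonnegative, and equal to $f_i$ plus a constant on $[-R\|x_i\|_1,R\|x_i\|_1]$. On the cube, $L_0$ differs from $\frac12(\tilde F-y)^2$ by a constant, which changes neither the flow nor $E_t$. ∎

#### A.2.4 Proof of part (c)

One sample collapses $K$ columns. A second sample becomes active only afterwards, and it is then fitted slowly.

Let $\mathcal K=\{2,\dots,K+1\}$, with indicator vector $\mathbf 1_{\mathcal K}$. Set
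$$\xi_0=\xi^3/2,\qquad x=e_1+\xi_0\mathbf 1_{\mathcal K},\qquad\tilde x=\mathbf 1_{\mathcal K}/K-\gamma e_1,$$
and let $f_1(\theta)=\langle z,x\rangle/\sqrt K$ and $f_2(\theta)=\langle z,\tilde x\rangle$.

**Step 1: the path.** Take $u=U^{-1}x$ in (10), so that $\theta'=\sqrt K\,\nabla f_1$. Then $u=x+\gamma Pu\ge x$ and $\|u\|_1=(1+\xi_0K)/(2\xi)$. In particular, the solution exists for all $s$.

As long as all entries of $P$ outside the first row are at most $2/(\xi m)$, we have, for $k\ge2$ and large $m$,
$$u_k\le\xi_0+\frac{1+\xi_0m}{\xi^2m}\le\xi.$$
Lemma 1(ii) then improves the bound on those entries to $1/(\xi m)$. By continuity, Lemma 1 applies for all $s\ge0$.

For $k\in\mathcal K$, Lemma 1(iii) and (12) give $1-q_k\le C/s^2$ once $s\ge C\sqrt m$. Also $z_1\le CKs$. So, for a suitable $s^\circ=CK\sqrt m$,
$$(1-q_k)(1+z_1)\le K^{-1/2}\qquad(k\in\mathcal K,\ s\ge s^\circ).\tag{17}$$

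**Step 2: the second sample.** We have
$$U^{-1}\tilde x=\mathbf 1_{\mathcal K}/K+\gamma U^{-1}(P\mathbf 1_{\mathcal K}/K-e_1),$$
and the last term has $\ell_1$-norm at most $C\max_{k\in\mathcal K}(1-q_k)$. Lemma 1(iv) gives $\|J_kz\|\le2z_1$ for all $k$, and with (17) it gives $\|J_kz\|\le2$ for $k\in\mathcal K$. By (9) and (17),
$$\|\nabla f_2\|^2\le C/K\qquad(s\ge s^\circ).$$

Let $\bar b$ be the average of $b_k$ over $\mathcal K$, so that $\bar b'\ge\xi_0$. We can write
$$f_2=\bar b-\frac\gamma K\sum_{k\in\mathcal K}(z_1-\langle p_k,z\rangle).$$
By (11) and (17), $f_2\le\bar b$ for all $s\ge0$ and $f_2\ge\bar b-1$ for $s\ge s^\circ$. Thus the value of $f_2$ at $s^\circ+2/\xi_0$ exceeds its maximum over $[0,s^\circ]$. By Sard's theorem, $s\mapsto f_2(\theta(s))$ has a regular value $y_2>0$ strictly between these two numbers. Let $\theta^\dagger$ be the first point of the path at which $f_2=y_2$. The derivative of $f_2$ along the path is positive there, so $\langle\nabla f_1,\nabla f_2\rangle>0$ at $\theta^\dagger$.

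**Step 3: the learning problem.** For $\iota\in(0,1)$, let $y_1=f_1(\theta^\dagger)+\iota$. Since $f_1\le C\sqrt K\,z_1$, we have $y_1\le CK^{5/2}\sqrt m$. The samples $(x/\sqrt K,y_1)$ and $(-\tilde x,-y_2)$ give
$$L=\tfrac12(y_1-f_1)_+^2+\tfrac12(f_2-y_2)_+^2.$$
In the orthonormal basis $(e_1,\mathbf 1_{\mathcal K}/\sqrt K)$, the matrix $\Phi$ has entries bounded by one and determinant of absolute value $1/K+\gamma\xi_0$. Hence $\sigma_{\min}(\Phi)\ge\gamma\xi_0/2$ and $\inf L_0=0$. Since $\|\nabla L_0\|^2\ge2\sigma_{\min}(\Phi)^2L_0$, the PL inequality holds with $R=\infty$ and $\kappa=(\gamma\xi_0/2)^2$. Thus $r^2=y_1^2/\kappa\le CK^5m$.

The second term of $L$ vanishes along the path until $\theta^\dagger$. So the gradient flow follows the path and reaches $\theta^\dagger$ in finite time, with loss $\iota^2/2$. By Theorem 1(a), its remaining length is at most $\iota\sqrt{\Lambda/\kappa}$. For small $\iota$, the inequalities $\langle\nabla f_1,\nabla f_2\rangle>0$ and $\|\nabla f_2\|^2\le C/K$ therefore persist. Now
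$$\dot f_2=\langle\nabla f_1,\nabla f_2\rangle(y_1-f_1)_+-\|\nabla f_2\|^2(f_2-y_2)_+ .$$
This derivative is positive at $\theta^\dagger$ and at least $-(C/K)(f_2-y_2)_+$ afterwards. So $f_2-y_2$ becomes positive and decays no faster than $e^{-Ct/K}$. Since $E_t\ge\frac12(f_2-y_2)_+^2$, part (c) follows. ∎

### A.3 Proof of Theorem 3

Let $\Omega=\{\theta:\|\theta-\theta_0\|\le d\}$. For the second choice of $\bar\pi$, add the constraint $\max_{i,k}|(A-A_0)_{ik}|\le1/4$. The set $\Omega$ is convex. By (F2) and (F4), we have $p_{ik}\le\bar\pi\le1$ and $\|Z\|_{\rm c}\le\zeta$ on $\Omega$.

#### A.3.1 Smoothness on $\Omega$

For $j\ge1$, the columns of $P^j$ are convex combinations of those of $P$, so $\|P^j\|\le\sqrt{m\bar\pi}$. Hence $\|U\|_2^{-2}\ge\lambda$ and $\|U^{-1}\|_2\le\omega:=\sqrt{m\bar\pi}/(1-\gamma)$. Put $\chi=\sqrt{1+\bar\pi\zeta^2}$, so that $\Gamma=\omega\chi$ and $\omega,\chi\ge1$.

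We differentiate along a unit direction $(X,Y)$ in parameter space. Let $\tilde X_{ik}=X_{ik}-\sum_jp_{jk}X_{jk}$ and $v_k=\sum_ip_{ik}\tilde X_{ik}^2$. Then $\sum_kv_k\le\bar\pi\|X\|^2$, and
$$p_{ik}'=p_{ik}\tilde X_{ik},\qquad p_{ik}''=p_{ik}(\tilde X_{ik}^2-v_k).$$
Thus $\|p_k'\|_1\le\sqrt{v_k}$ and $\|p_k''\|_1\le2v_k$. Also $\|P'\|\le\bar\pi$ by (F3). From $Z'=(Y+\gamma ZP')U^{-1}$ and $Z''=\gamma(2Z'P'+ZP'')U^{-1}$, we get
$$\|Z'\|\le\Gamma,\qquad\|Z''\|\le2\bar\pi\omega(\Gamma+\zeta).$$

Smoothness of $L_0$ gives $\|\nabla L_0\|^2\le2\beta(L_0-\inf L_0)$, and hence $\kappa\le\beta$. Since $r\le d\le\zeta$, we have $\|\nabla L_0(Z)\|\le\beta r+\beta\Gamma d\le2\beta\Gamma\zeta$ on $\Omega$. Therefore the derivative of $L$ along any segment in $\Omega$ is Lipschitz with constant
$$\beta\Gamma^2+4\beta\Gamma\omega\,\bar\pi\zeta(\Gamma+\zeta)\le\bar\beta:=9\beta\Gamma^3,$$
where we used $\bar\pi\zeta\le\chi$ and $\bar\pi\zeta^2\le\chi^2$. Finally, (F1) and $\|Z'\|\le\Gamma$ show that, for $\theta_t\in\Omega$,
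$$2\kappa\lambda E_t\le\|\nabla L(\theta_t)\|^2\le2\bar\beta E_t.\tag{18}$$

#### A.3.2 The stopped process

Let $\tau$ be the first time at which $\theta_t\notin\Omega$ or $E_t\le\epsilon$. Put $\bar E_t=E_t\mathbf 1\{t<\tau\}$ and $g_t=\|\nabla L(\theta_t)\|\mathbf 1\{t<\tau\}$. Write $\mathbb E_t$ for expectation conditional on the past.

On $\{t<\tau\}$, define
$$Q_t=E_t-\eta\langle\nabla L(\theta_t),\hat\nabla_t\rangle+\tfrac12\bar\beta\eta^2\|\hat\nabla_t\|^2.$$
The upper bound in (18) gives $Q_t\ge0$. Smoothness gives $Q_t\ge E_{t+1}$ if $\theta_{t+1}\in\Omega$. Hence $\bar E_{t+1}\le Q_t$ in all cases. By (4), $\hat\nabla_t$ is unbiased with conditional variance at most $\Gamma^2\rho E_t$. The first two bounds on $\eta$ and (18) then give
$$\mathbb E_t\bar E_{t+1}\le\bar E_t-\tfrac34\eta g_t^2+\tfrac12\eta\kappa\lambda\bar E_t\le\bar E_t-\tfrac12\eta g_t^2\le(1-\eta\kappa\lambda)\bar E_t.\tag{19}$$

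By concavity of the square root, (18) and (19),
$$\mathbb E_t\sqrt{\bar E_{t+1}}\le\sqrt{\bar E_t}-\tfrac14\eta\sqrt{2\kappa\lambda}\,g_t.$$
Summing gives $\mathbb E\sum_t\eta g_t\le2r/\sqrt\lambda$. By Markov's inequality, $\sum_t\eta g_t\le d-1$ with probability at least $1-\delta$.

The martingale $M_t=\eta\sum_{j<\min(t,\tau)}(\hat\nabla_j-\nabla L(\theta_j))$ satisfies
$$\mathbb E\|M_t\|^2\le\eta^2\Gamma^2\rho\sum_j\mathbb E\bar E_j\le\frac{\eta\Gamma^2\rho r^2}{2\lambda}\le\frac\delta{64}.$$
By Doob's inequality, $\sup_t\|M_t\|\le1/8$ with probability at least $1-\delta$.

Suppose that both events occur, and let $t\le\tau$ be finite. Then $\|\theta_t-\theta_0\|\le d$. For the second choice of $\bar\pi$, (F2) also shows that each entry of $A$ has moved by at most $2\bar\pi\zeta d+1/8\le1/4$. So $\theta_t\in\Omega$, and $\tau$ is the first time at which $E_t\le\epsilon$. By (19), $\Pr(\tau>T)\le\mathbb E\bar E_T/\epsilon\le\delta$. A union bound proves the first claim.

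For gradient descent, run the same argument with $\epsilon=0$. Both events then hold deterministically, and (19) gives the stated rate. If $E_t$ reaches zero, the iteration stops moving. ∎

### A.4 Proofs of Corollaries 1–3

**Corollary 1.** (i) By (F4), $\pi_0\le e^{2\alpha}/m$. Hence $\mu_0\le1+\sqrt{m\pi_0}\le1+e^\alpha$. So there is $c_1=c_1(\alpha,\gamma)>0$ such that $1+r^2\le c_1m$ implies (2), and Theorem 1(c) then gives a constant rate. Otherwise $\Lambda\le4m\le4(1+r^2)/c_1$, and we use Theorem 1(a).

(ii) Here $\pi_0=1/m$ and $\mu_0=\|I_m-\frac\gamma m\mathbf 1\mathbf 1^\top\|_2=1$, so (2) holds. Moreover,
$$2\gamma r/m\le2\sqrt{\gamma(1-\gamma)/(20m)}\le(20m)^{-1/2}.$$

(iii) Gaussian and chi-squared tail bounds give $\max_{i,k}|(A_0)_{ik}|\le3\sqrt{(\log m)/m}$ and $\|B_0\|_{\rm c}\le2$ with probability tending to one. On this event, all entries of $P_0$ equal $(1+o(1))/m$ uniformly. Thus $m\pi_0=1+o(1)$ and $\mu_0=1+o(1)$. The left side of (2) is at most $\frac{20}{21}(1-\gamma)+o(1)$, and $\pi_0r=o(1)$. Theorem 1(c) applies. ∎

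**Corollary 2.** Strong convexity implies the PL inequality with the same parameter. It also keeps $Z_t$ within distance $r$ of the minimizer of $L_0$, so $\|Z_t\|_{\rm c}\le\zeta$. Let $l_k(t)=\int_0^t\|\dot b_k\|$ and $l(t)=\int_0^t\|\dot\theta\|$. Minkowski's inequality gives $\sum_kl_k^2\le l^2$.

While $\max_ip_{ik}\le2\pi_0$, (F2) shows that each entry of $a_k$ has moved by at most $4\pi_0\zeta l_k$. Since $e^{1/2}<2$, (F4) and continuity give $\max_ip_{ik}\le2\pi_0$ as long as $16\pi_0\zeta l_k\le1$. Because $\|p_k\|\le1$, at all times
$$\|p_k\|^2\le2\pi_0+(16\pi_0\zeta l_k)^2.$$
Summing over $k$ yields
$$\|U_t\|_2\le N_t:=1+\sqrt{2m\pi_0}+16\pi_0\zeta\,l(t).$$
By (6), $\dot N_t\le16\pi_0\zeta N_t(-\dot r_t)$. Hence $N_t\le N_0e^{16\pi_0\zeta r}$, and Appendix A.1.1 gives (3). ∎

**Corollary 3.** The compact set $\partial L_0(W)$ depends only on the signs of the numbers $1-y_iW\phi(x_i)$, so there are finitely many such sets. Those belonging to non-minimizers do not contain zero. Thus $g>0$.

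For almost every $t$, both $s\mapsto Z_s$ and $s\mapsto L_0(Z_s)$ are differentiable at $t$. By convexity, $s\mapsto L_0(Z_s)-\langle G_t,Z_s\rangle$ is minimized at $s=t$. Therefore $\dot E_t=\langle G_t,\dot Z_t\rangle=-\|\dot\theta_t\|^2$.

With $\kappa=g^2/(2E_0)$, we have $\|G_t\|^2\ge2\kappa E_t$ along the trajectory, and $r=2E_0/g$. Appendix A.1 now applies with $G_t$ in place of $\nabla L_0(Z_t)$, and it gives $\|U_t\|_2^{-2}\ge\lambda$. By (F1), $\dot E_t\le-\lambda g^2$ almost everywhere while $E_t>0$. ∎

### A.5 Proof of Proposition 1

Let $P$ be column-stochastic and let $x\in\mathbb R^m$. Relabel the coordinates so that $|x_1|\ge|x_2|\ge\cdots$. We have $(U^\top x)_k=\sum_ip_{ik}(x_k-\gamma x_i)$, so
$$|(U^\top x)_1|\le|x_1|+\gamma|x_2|,\qquad|(U^\top x)_k|\le|x_k|+\gamma|x_1|\quad(k\ge2).$$
Hence $\|U^\top x\|\le\|I_m+\gamma P^\star\|_2\|x\|$. Conjugation by $\operatorname{diag}(-1,1,\dots,1)$ maps $P^\star$ to $-P^\star$, so $\|I_m+\gamma P^\star\|_2^2=\Lambda$. Since $P^\star$ is a limit of matrices $\sigma(A)$, the supremum equals $\Lambda$.

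The first row of $I_m-\gamma P^\star$ gives the lower bound on $\Lambda$. The identity $\|P^\star\|_2=\sqrt{m-1}$ gives the upper bound. ∎
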